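# A SHORT PROOF OF THE LITTLESTONE–LONG–WARMUTH LOSS BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the worst-case bound of Littlestone, Long and Warmuth on the sum of squared errors in the on-line learning of linear functions. The progress made in a trial is bounded below by one integral. Cutting that integral at the value of the target function separates the learner's error from the noise, and none of the five auxiliary lemmas of the original analysis is then needed. The proof covers the whole family of algorithms. It also reduces the coefficient of the noise from order $1/\delta^2$ to the optimal order $1/\delta$, where $\delta$ is the parameter of the family.

**Key words.** On-line learning; linear functions; multiplicative updates; relative entropy; worst-case loss bounds.
**Subject classifications.** 68T05.

## 1. Introduction

Suppose that the operator of a reservoir receives $n$ forecasts of each day's inflow and must settle on one figure. Every forecast may be biased, while some fixed mixture of them is accurate. The operator does not know the mixture, but would like her total squared error to be comparable to the mixture's, however long she stays in the job.

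Formally, in trial $t$ a learner sees an *instance* $\vec x_t\in[0,1]^n$, makes a prediction $\lambda_t$, and is then told a *response* $\rho_t\in[0,1]$. Its loss over $m$ trials is $\sum_{t=1}^m(\lambda_t-\rho_t)^2$. This is compared with the loss $N(\vec\mu)=\sum_{t=1}^m(\vec\mu\cdot\vec x_t-\rho_t)^2$ of a fixed weighted average $\vec\mu$. We call $\vec\mu$ the *target* and $N(\vec\mu)$ the *noise*.

Littlestone *et al.* (1995) defined a family of algorithms $A_\delta$, $\delta>0$, for this problem. Their main theorem (Theorem 3.2 there) says that, for every target $\vec\mu$, the loss of $A_\delta$ is at most

$$(1+2\delta)^2(\ln n-H(\vec\mu))+\frac{(1+2\delta)^4}{4\delta^2(1+\delta)^2}\,N(\vec\mu), \tag{1.1}$$

where $H$ is the entropy. It adds that both coefficients are at most $5.83$ when $\delta=1/\sqrt2$, and that the first can be halved when $N(\vec\mu)=0$.

We prove all three statements. In doing so we replace the coefficient of the noise in (1.1), which equals

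$$\left(2+\frac1{2\delta(1+\delta)}\right)^2,\qquad\text{by}\qquad 4+\frac1{2\delta(1+\delta)}.$$

The original proof is the only one we know of. It compares the prediction with the *response*. This produces a binary relative entropy, which is bounded by citing Pinsker's inequality, and a cross term, in which the noise multiplies the logarithm of the update parameter. Two calculus lemmas and a split into cases bound the logarithm, and a further lemma separates the resulting product. We compare both the prediction and the response with the *target's value* $\vec\mu\cdot\vec x_t$. No cross term arises, and the two terms that do arise are estimated together, from $0\le s(1-s)\le1/4$.

The closest later work is the analysis of the exponentiated gradient algorithm by Kivinen & Warmuth (1997). In its usual short form, it applies Hoeffding's lemma to the normalizing constant (see, e.g., Fact 3.5 of Feldman *et al.* 2026). That argument concerns a different update, and it does not yield (1.1) for $A_\delta$, as we explain in Section 3.3.

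Several ingredients of our proof are old. The use of relative entropy to measure progress, and the bound on the normalizing constant with which we begin, come from Littlestone *et al.* (1995), who follow Littlestone (1989). A similar calculation underlies generalized iterative scaling (Darroch & Ratcliff 1972), and differences of divergences like ours occur in its analysis for inconsistent data (Byrne 1993). Writing a binary relative entropy as an integral and bounding the denominator is a textbook proof of Pinsker's inequality; see Reid & Williamson (2011) for such representations in general. Our contribution is the observation that this integral, cut at the target's value, carries the entire analysis of $A_\delta$.

## 2. Preliminaries

A *weight vector* is a vector in $[0,1]^n$ whose components sum to 1. For weight vectors $\vec\mu$ and $\vec v$, the latter with positive components, put

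$$H(\vec\mu)=-\sum_i\mu_i\ln\mu_i,\qquad I(\vec\mu\|\vec v)=\sum_i\mu_i\ln\frac{\mu_i}{v_i},$$

where the sums run over the $i$ with $\mu_i>0$. Since $\ln z\ge1-1/z$, we have $I(\vec\mu\|\vec v)\ge\sum_i(\mu_i-v_i)\ge0$. If $\vec v$ is uniform, then $I(\vec\mu\|\vec v)=\ln n-H(\vec\mu)$.

An *example* is a pair $(\vec x,\rho)\in[0,1]^n\times[0,1]$. We write $L_A(S)$ for the loss of an algorithm $A$ on a finite sequence $S$ of examples.

Fix $\delta>0$. For $s\in[0,1]$, let

$$s'=\frac{s+\delta}{1+2\delta}\in(0,1),\qquad g(s)=(1+2\delta)^2s'(1-s')=\delta(1+\delta)+s(1-s).$$

(Primes never denote derivatives.) Because $0\le s(1-s)\le1/4$,

$$\delta(1+\delta)\le g(s)\le\frac{(1+2\delta)^2}{4}. \tag{2.1}$$

For fixed $x\in[0,1]$ we also have

$$\frac{d}{ds}\Big(x'\ln s'+(1-x')\ln(1-s')\Big)=\frac{x'-s'}{(1+2\delta)\,s'(1-s')}=\frac{x-s}{g(s)}. \tag{2.2}$$

## 3. The learning algorithm and its loss

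The algorithm $A_\delta$ starts from $\vec v_1=(1/n,\dots,1/n)$. In trial $t$ it predicts $\lambda_t=\vec v_t\cdot\vec x_t$. After seeing $\rho_t$, it sets

$$\beta_t=\frac{\rho_t'}{\lambda_t'}\cdot\frac{1-\lambda_t'}{1-\rho_t'},\qquad v_{t+1,i}=\frac{v_{t,i}f_{t,i}}{\sum_jv_{t,j}f_{t,j}},$$

where the factors $f_{t,i}$ are any numbers with

$$\beta_t^{x'_{t,i}}\le f_{t,i}\le1+(\beta_t-1)x'_{t,i}. \tag{3.1}$$

Such numbers exist because $z\mapsto\beta_t^z$ is convex, and they keep the weights positive. The results of this section hold for every choice of them.

The following lemma says that the algorithm gains in proportion to its squared distance from the target's value, and loses at most in proportion to the noise.

LEMMA 3.1. *Let $\vec\mu$ be a weight vector and let $y_t=\vec\mu\cdot\vec x_t$. In every trial,*

$$I(\vec\mu\|\vec v_t)-I(\vec\mu\|\vec v_{t+1})\ \ge\ \frac{2(\lambda_t-y_t)^2}{(1+2\delta)^2}-\frac{(\rho_t-y_t)^2}{2\delta(1+\delta)}.$$

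PROOF. We drop the index $t$, except on the weights. Since $\sum_jv_{t,j}x_j'=\lambda'$, the upper bound in (3.1) gives

$$\sum_jv_{t,j}f_j\le1+(\beta-1)\lambda'=\frac{1-\lambda'}{1-\rho'}.$$

Hence, by the lower bound in (3.1) and then by (2.2),

$$\ln\frac{v_{t+1,i}}{v_{t,i}}\ \ge\ x_i'\ln\frac{\rho'}{\lambda'}+(1-x_i')\ln\frac{1-\rho'}{1-\lambda'}\ =\ \int_\lambda^\rho\frac{x_i-s}{g(s)}\,ds.$$

Multiply by $\mu_i$, sum over $i$, and cut the integral at $y$:

$$I(\vec\mu\|\vec v_t)-I(\vec\mu\|\vec v_{t+1})\ \ge\ \int_\lambda^\rho\frac{y-s}{g(s)}\,ds\ =\ \int_y^\lambda\frac{s-y}{g(s)}\,ds-\int_y^\rho\frac{s-y}{g(s)}\,ds. \tag{3.2}$$

Whatever the order of $y$, $\lambda$ and $\rho$, each of the last two integrals is the integral of $|s-y|/g(s)$ over the interval between its limits. By (2.1), the first is at least $2(\lambda-y)^2/(1+2\delta)^2$, and the second is at most $(\rho-y)^2/(2\delta(1+\delta))$. □

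Summing over the trials gives the loss bounds.

THEOREM 3.2. *For every $\delta>0$, every finite sequence $S$ of examples, and every weight vector $\vec\mu$,*

$$L_{A_\delta}(S)\le(1+2\delta)^2(\ln n-H(\vec\mu))+\left(4+\frac1{2\delta(1+\delta)}\right)N(\vec\mu). \tag{3.3}$$

*Consequently $L_{A_\delta}(S)$ is at most (1.1), and*

$$L_{A_{1/\sqrt2}}(S)\le5.83\,\big(\ln n-H(\vec\mu)+N(\vec\mu)\big). \tag{3.4}$$

*If $N(\vec\mu)=0$, then*

$$L_{A_\delta}(S)\le\frac{(1+2\delta)^2}{2}(\ln n-H(\vec\mu)). \tag{3.5}$$

PROOF. The left sides in Lemma 3.1 telescope to at most $I(\vec\mu\|\vec v_1)=\ln n-H(\vec\mu)$. Multiplying by $(1+2\delta)^2=4\delta(1+\delta)+1$, we get

$$2\sum_t(\lambda_t-y_t)^2\le(1+2\delta)^2(\ln n-H(\vec\mu))+\left(2+\frac1{2\delta(1+\delta)}\right)N(\vec\mu).$$

If $N(\vec\mu)=0$, then $y_t=\rho_t$ for all $t$, and this is (3.5). In general, $(\lambda_t-\rho_t)^2\le2(\lambda_t-y_t)^2+2(y_t-\rho_t)^2$, which gives (3.3).

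The bound (1.1) follows because $4+z\le(2+z)^2$ for $z\ge0$. For $\delta=1/\sqrt2$ the coefficients in (3.3) are $3+2\sqrt2$ and $3+\sqrt2$. Both are less than $5.83$, which gives (3.4). □

This completes the proof of the main theorem. Nothing in the rest of the paper is needed for it.

**3.1. Other initial weights and parameters.** The initial vector entered only in the telescoping sum. For any positive initial weight vector $\vec v_1$, the theorem therefore holds with $I(\vec\mu\|\vec v_1)$ in place of $\ln n-H(\vec\mu)$. Also, taking $\delta=0.57$ instead of $1/\sqrt2$ makes both coefficients in (3.3) less than $4.58$.

**3.2. Choosing where to cut.** Suppose that in (3.2) we had split the numerator as $y-s=(\rho-s)+(y-\rho)$. Then (2.1) would bound the progress below by

$$\frac{2(\rho-\lambda)^2}{(1+2\delta)^2}-\frac{|\rho-y|\,|\rho-\lambda|}{\delta(1+\delta)}.$$

This is the final inequality of the key lemma of Littlestone *et al.* (1995), so that too can be read off from the integral. To use it, however, one must separate the product, and doing so squares the factor $1/(\delta(1+\delta))$. Cutting at $y$ avoids this step and its cost.

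**3.3. Comparison with the exponentiated gradient analysis.** In a trial without noise, applying Hoeffding's lemma to the normalizing constant of $A_\delta$ bounds the progress below by

$$(\rho'-\lambda')\ln\beta-\frac{(\ln\beta)^2}{8}.$$

This is effective when $\ln\beta$ is a suitably small fixed multiple of $\rho'-\lambda'$, as it is for the exponentiated gradient update. But it is negative whenever $|\ln\beta|>8$, which happens for $A_\delta$ when $\delta$ is small: $\lambda=1/2$ and $\rho=1$ give $\beta=1+1/\delta$. For $A_\delta$ the lemma is also unnecessary, since $1+(\beta-1)\lambda'$ simplifies exactly.

## 4. Lower bounds

We first show that the coefficient of the noise in (3.3) has the right order as $\delta\to0$.

THEOREM 4.1. *Let $0<\delta\le1$, $n=2$ and $\vec\mu=(1/2,1/2)$, and let $A_\delta$ use the factors $f_{t,i}=\beta_t^{x'_{t,i}}$. There is a sequence $S$ with $N(\vec\mu)\le4\delta$ and $L_{A_\delta}(S)\ge1/16$.*

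PROOF. Present the example $((\delta,0),0)$ for as long as $v_{t,1}>1/4$. In each such trial $\lambda_t>\delta/4$, so $\beta_t\le\delta/(\lambda_t+\delta)<4/5$. The ratio $v_{t,1}/v_{t,2}$, initially 1, is therefore multiplied by

$$\beta_t^{\delta/(1+2\delta)}\le(4/5)^{\delta/3}.$$

Since $(4/5)^5<1/3$, this stage lasts at most $\lceil15/\delta\rceil\le16/\delta$ trials, each of which adds $\delta^2/4$ to $N(\vec\mu)$. Now present $((1,0),1/2)$. This adds no noise, and the algorithm predicts at most $1/4$. □

Here $\ln n-H(\vec\mu)=0$. So for $\delta\le1$, a bound of the form (3.3) needs a noise coefficient of at least $1/(64\delta)$, whatever its first coefficient is.

For completeness, we also recall why (3.4) is optimal among all algorithms, up to a constant factor and an additive constant. The statement and the adversary are those of Littlestone *et al.* (1995, Theorem 5.1).

THEOREM 4.2. *Let $0\le\kappa\le\ln n$ and $N\ge0$. For every deterministic algorithm $A$ there are a sequence $S$ and a weight vector $\vec\mu$ with $H(\vec\mu)\ge\kappa$, $N(\vec\mu)=N$, and*

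$$L_A(S)\ge\frac{\ln n-\kappa}{4\ln2}+N-\frac12.$$

PROOF. Let $l=\lfloor\log_2n\rfloor$ and $k=\lceil\kappa/\ln2\rceil$. If $l\le k$, take $\vec\mu$ uniform. Otherwise, start with a set $J$ of $2^l$ coordinates and repeat the following $l-k$ times. Present the indicator vector of half of $J$, respond with an element of $\{0,1\}$ at distance at least $1/2$ from the prediction, and keep in $J$ only the coordinates where the instance equals the response. Take $\vec\mu$ uniform on the $2^k$ coordinates that remain. In both cases $H(\vec\mu)\ge\kappa$, there has been no noise, and the loss so far is at least

$$\frac{l-k}{4}\ge\frac{\ln n-\kappa}{4\ln2}-\frac12.$$

Next choose an integer $r>4N$ and present $(1/2,\dots,1/2)$ in $r$ more trials. Each time, respond with a value $1/2\pm\sqrt{N/r}$ that is farthest from the prediction. Each of these trials adds exactly $N/r$ to the noise and at least $N/r$ to the loss. □

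## 5. Conclusion

The loss bounds for $A_\delta$ all come from the integral in (3.2). The largest value of its denominator $g$ determines the coefficient of $\ln n-H(\vec\mu)$, and the ratio of its largest to its smallest value determines the coefficient of the noise. The reductions by which Littlestone *et al.* (1995) treat signed coefficients and larger domains use only the loss bound, so they apply to Theorem 3.2 unchanged.

For small $\delta$, the best noise coefficient valid for every choice of factors lies between $1/(64\delta)$ and $1/(2\delta)+4$. We have not determined the constant.
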